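# A Short Proof for Two-Stage Graph-Constrained Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained analysis of the two-stage group testing framework of Sihag, Tajer, and Mitra, in which pools are stationary random walks on a weighted $n$-vertex graph and tests are noiseless. Let $\nu$ be a lower bound on the weighted degrees, $\varpi$ the mixing time, and $\pi_{\mathsf{ratio}}$ the ratio of the largest stationary probability to the smallest. If $k\le\nu/(24\varpi)$, then walks of a suitable length isolate every set of up to $k$ defectives, with probability at least $1-\epsilon$, using $O(\pi_{\mathsf{ratio}}(k\log\frac nk+\log\frac1\epsilon))$ tests. This improves the published number of tests by a factor of $\varpi^2$, under a weaker condition on $k$. The published theorem also prescribes shorter walks. With that prescription, it is recovered as stated when $\pi_{\mathsf{ratio}}=O(\varpi)$, and it is shown to be false in general. Multiplying either the walk length or the number of tests by $\max\{1,\pi_{\mathsf{ratio}}/\varpi\}$ repairs it, and a factor of this order is necessary already for $k=1$ and $\epsilon\le 1/n$. The proof of the upper bound consists of time reversal and two union bounds.**

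***Index Terms*—Group testing, mixing time, random walks, reversibility, selectors.**

## I. Introduction

A group test reports whether a pool of items contains a defective. When pools can be chosen freely, two rounds with $O(k\log\frac nk)$ tests in total locate up to $k$ defectives among $n\ge 2k$ items [4]. The first round leaves fewer than $2k$ candidates, and the second examines them one at a time.

In applications such as network monitoring, a pool has to follow a walk in a given graph. Sihag, Tajer, and Mitra [1], [2] carried the two-stage method over to this setting by drawing the pools from random walks. Their main result, [1, Theorem 1], bounds the number of tests by $O(\varpi^2\pi_{\mathsf{ratio}}(k\log\frac nk+\log\frac1\epsilon))$. Its proof hinges on the probability that a walk meets one vertex while missing a few others. This paper bounds that probability in a few lines.

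### A. Related Literature

*Selectors:* The reduction of two-stage testing to selector matrices is due to De Bonis, Gąsieniec, and Vaccaro [4]. We use their decoding argument, and the union bound over pairs of disjoint sets that also appears in [1, Appendix B]. Both are proved in full below. A broader survey is given in [7].

*Pooling constraints:* Random walk pools were introduced by Cheraghchi, Karbasi, Mohajer, and Saligrama [3]. Their non-adaptive designs carry a factor of the squared mixing time. The analysis in [1] adapts theirs, and it is the closest earlier proof. It samples the walk once every $\varpi$ steps, truncates the number of visits to a vertex, proves an approximate independence lemma, and cuts the walk into four segments. We retain one idea from [1], [3], which is to bound transition probabilities by the inverse degree before the mixing time and by the stationary distribution afterward. For defective edges in edge expanders, Spang and Wootters [5] avoid the mixing time by testing components of a random subgraph instead of walks. Fully adaptive strategies are studied in [6].

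*Visits to rare sets:* Estimating a hitting probability through the expected number of returns is a standard device. It underlies Aldous's Poisson clumping heuristic [8] and the first visit time lemma of Cooper and Frieze (see [9]). Related estimates appear in [10], [11]. Our Lemma 1 is an elementary instance of this device, and it uses no result from these works.

### B. Contributions

We count the walks that visit a set of $2k$ vertices *exactly once*. The time and place of that visit split the event into disjoint cases. Given the visit, reversibility makes both the past and the future ordinary random walks, so one union bound excludes a second visit. This argument replaces Lemmas 5–7 and Appendices C and D of [1]. It also removes the factor $\varpi^2$ from the number of tests, when $k\le\nu/(24\varpi)$ and the walks have length of order $1/(k\pi_{\mathsf{max}})$.

One part of [1, Theorem 1] cannot be proved, because it is false. Its pooling capacity and its number of tests are incompatible on some graphs with $\pi_{\mathsf{ratio}}\gg\varpi$ (Theorem 2). Under the hypotheses of [1], we prove the published number of tests in all cases, and the published capacity together with it whenever $\pi_{\mathsf{ratio}}=O(\varpi)$. In the remaining cases we supply the missing factor (Corollary 2).

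## II. Preliminaries

The items are the vertices $V=\{1,\dots,n\}$ of a connected, undirected graph $G$. An unknown set $\mathcal K\subseteq V$ with $|\mathcal K|\le k$ is defective, where $k\geq 1$. A test on a pool $W\subseteq V$ is positive exactly when $W\cap\mathcal K\ne\varnothing$. Edges have weights $w_{ij}=w_{ji}\in[w,1]$, where $w>0$, and non-edges have weight $0$. Logarithms are natural.

*Definition 1 ($(\nu,d)$-regular graph):* The graph is $(\nu,d)$-regular if every weighted degree $\mathsf{deg}_w(i)\triangleq\sum_jw_{ij}$ lies in $[\nu,d]$, where $\nu>0$.

Only the lower bound $\nu$ will be used. Note that $\nu\le n$.

## III. Graph-Constrained Pooling

### A. Random Walk Over the Graph

The walk has transition matrix $\Pi(i,j)\triangleq w_{ij}/\mathsf{deg}_w(i)$, and its stationary probabilities $\pi_i$ are proportional to $\mathsf{deg}_w(i)$. We write $\pi_{\mathsf{min}}$ and $\pi_{\mathsf{max}}$ for their extreme values, and $\pi_{\mathsf{ratio}}\triangleq\pi_{\mathsf{max}}/\pi_{\mathsf{min}}$. Since the weights are symmetric, the walk is reversible:

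$$\pi_u\Pi^t(u,v)=\pi_v\Pi^t(v,u),\qquad \forall u,v\in V,\ t\ge0. \tag{1}$$

*Definition 2 (Mixing time):* As in [1], set $\beta=\pi_{\mathsf{max}}/n$. The mixing time $\varpi$, assumed finite, is the least positive integer such that $|\Pi^t(u,v)-\pi_v|\le\beta$ for all $u,v\in V$ and $t\ge\varpi$.

### B. Test Matrix Construction

We use the design of [1, Algorithm 1]. A pool of *capacity* $\ell$ is the vertex set $W=\{v_1,\dots,v_\ell\}$ of a walk whose first vertex is drawn from $\boldsymbol\pi$. Vertices may repeat, and the pool need not be an induced path. The rows of the test matrix $\mathbf X(T)$ are the indicator vectors of $T$ independent pools.

*Definition 3 (Selector matrix):* A pool $W$ *isolates* $u$ in $S\subseteq V$ if $W\cap S=\{u\}$. The test matrix is a $(2k,k+1,n)$-selector if, in every set $S$ of size $2k$, at least $k+1$ vertices are each isolated by some pool.

## IV. Algorithms and Main Results

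### A. Two-Stage Group Testing

The framework of [1] proceeds as follows.

1. **Filtration:** Test the $T_{\mathsf F}$ pools of $\mathbf X(T_{\mathsf F})$. Let $\mathcal H$ be the set of items that belong to no negative pool.
2. **Isolation:** Test each item of $\mathcal H$ alone.

It uses $T_{\mathsf{total}}=T_{\mathsf F}+|\mathcal H|$ tests. For $\epsilon\in(0,1)$, define

$$L\triangleq\frac1{24k\pi_{\mathsf{max}}},\qquad \Lambda\triangleq2k\log\frac{en}k+\log\frac1\epsilon. \tag{2}$$

*Theorem 1 (Two-stage group testing):* Let $G$ be $(\nu,d)$-regular, and let $k\le\nu/(24\varpi)$. Suppose that the positive integers $\ell$ and $T_{\mathsf F}$ satisfy

$$\ell\le L,\qquad \ell\, T_{\mathsf F}\ge\frac{2\Lambda}{k\pi_{\mathsf{min}}}. \tag{3}$$

Then, with probability at least $1-\epsilon$, the matrix $\mathbf X(T_{\mathsf F})$ is a $(2k,k+1,n)$-selector. On this event, the following hold for every $\mathcal K$ with $|\mathcal K|\le k$:

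1) $\mathcal K\subseteq\mathcal H$ and $|\mathcal H|\le2k-1$.
2) $\mathcal K$ is recovered exactly, with $T_{\mathsf{total}}\le T_{\mathsf F}+2k-1$.

*Proof:* See Appendix A. □

Adding arbitrary items to $\mathcal H$ gives exactly $2k-1$ candidates, which is the form stated in [1]. Since $k\le n/24$, we have $\Lambda=\Theta(k\log\frac nk+\log\frac1\epsilon)$.

*Corollary 1 (Long walks):* If $G$ is $(\nu,d)$-regular and $k\le\nu/(24\varpi)$, the conclusions of Theorem 1 hold for $\ell=\lfloor L\rfloor$ and $T_{\mathsf F}=\lceil96\pi_{\mathsf{ratio}}\Lambda\rceil$. In particular,

$$T_{\mathsf{total}}=O\Big(\pi_{\mathsf{ratio}}\Big(k\log\frac nk+\log\frac1\epsilon\Big)\Big).$$

*Proof:* See Appendix B. □

### B. The Published Parameters

Define

$$\ell_0\triangleq\frac1{24k\pi_{\mathsf{max}}\pi_{\mathsf{ratio}}\varpi},\qquad T_0\triangleq96\varpi^2\pi_{\mathsf{ratio}}\Lambda,\qquad\gamma\triangleq\max\Big\{1,\frac{\pi_{\mathsf{ratio}}}\varpi\Big\}. \tag{4}$$

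The claim of [1, Theorem 1] is that guarantees 1) and 2) hold with probability at least $1-\epsilon$ for $\ell=O(\ell_0)$ and $T_{\mathsf F}=\Theta(T_0)$, provided that $k=O(\nu w/(\varpi^2\pi_{\mathsf{ratio}}))$. As in the proof given there, $\ell$ is understood to be of order $\ell_0$, and the constants are to be chosen suitably.

*Corollary 2 (Theorem 1 of [1], corrected):* If $G$ is $(\nu,d)$-regular and $k\le\nu w/(24\varpi^2\pi_{\mathsf{ratio}})$, the conclusions of Theorem 1 hold for each of the choices

$$(\ell,T_{\mathsf F})=(\lfloor\gamma\ell_0\rfloor,\lceil T_0\rceil)\qquad\text{and}\qquad(\ell,T_{\mathsf F})=(\lfloor\ell_0\rfloor,\lceil\gamma T_0\rceil). \tag{5}$$

*Proof:* See Appendix B. □

The first choice always attains the published number of tests, and the second always respects the published capacity. When $\pi_{\mathsf{ratio}}=O(\varpi)$, we have $\gamma=O(1)$, and either choice gives [1, Theorem 1] as stated. This covers every family of graphs with bounded $d/\nu$. The next theorem shows that $\gamma$ cannot be dropped.

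*Theorem 2 (Necessity of the correction):* Let $k=1$.

1) Let $n\ge3$, $\epsilon\le1/n$, and $\ell\le L$. If, for each $\mathcal K$ of size one, the filtration stage gives $|\mathcal H|\le1$ with probability at least $1-\epsilon$, then
$$\ell\,T_{\mathsf F}\ge\frac\Lambda{10\pi_{\mathsf{min}}}=\frac{\pi_{\mathsf{ratio}}}{40\varpi}\,\ell_0T_0.$$
2) There is a sequence of graphs with $n\to\infty$, $\varpi\le3$, and $\nu w/(\varpi^2\pi_{\mathsf{ratio}})\to\infty$ that has the following property. For all fixed $C$ and $\epsilon$, any $CT_0$ pools of size at most $C\ell_0$ leave $n-o(n)$ items untested, although $T_0=o(n)$.

*Proof:* See Appendix C. □

*Remark 1 (Source of the discrepancy):* Untested items remain in $\mathcal H$. Hence, on the graphs of part 2), both published guarantees fail for every choice of constants. The discrepancy enters in [1, (36)], which uses $\pi_{\mathsf{max}}$ where [1, Lemma 5] supplies only $\pi_{\mathsf{min}}$.

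*Remark 2 (Connection to non-adaptive group testing):* Let $k\le\nu/(24\varpi)$ and $\ell=\lfloor L\rfloor$. Apply Lemma 1 of Appendix A with $|S|=k+1$ and $|U|=1$. There are at most $n\binom nk\le(en/k)^{2k}$ such pairs, so $\lceil96k\pi_{\mathsf{ratio}}\Lambda\rceil$ pools form a $k$-disjunct matrix with probability at least $1-\epsilon$. On unweighted regular graphs the starting vertex is uniform. In that case, this removes the squared mixing time from the noiseless bound for the uniformly started Design 1 of [3].

## V. Conclusions

Counting single visits of a stationary reversible walk gives a short analysis of two-stage graph-constrained group testing. For $k\le\nu/(24\varpi)$ and capacities up to $L$, the sufficient condition involves only the total length $\ell T_{\mathsf F}$ of the walks, and the mixing time does not appear in it. The theorem of [1] follows as stated when $\pi_{\mathsf{ratio}}=O(\varpi)$, and with the correction factor $\gamma$ in general.

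## Appendix A
## Proof of Theorem 1

*Lemma 1:* Let $k\le\nu/(24\varpi)$ and $\ell\le L$, and let $U\subseteq S\subseteq V$ with $|S|\le2k$. A random pool isolates some vertex of $U$ in $S$ with probability at least $\ell|U|\pi_{\mathsf{min}}/2$.

*Proof:* Every entry of $\Pi$ is at most $1/\nu$. For $t\ge1$, each row of $\Pi^t$ is an average of rows of $\Pi$, so its entries are also at most $1/\nu$. For $t\ge\varpi$, they are at most $\pi_{\mathsf{max}}+\beta\le2\pi_{\mathsf{max}}$. Therefore, for all $u,v\in V$,

$$\sum_{t=1}^{\ell-1}\Pi^t(u,v)\le\frac\varpi\nu+2\ell\pi_{\mathsf{max}}\le\frac1{24k}+\frac1{12k}=\frac1{8k}. \tag{6}$$

Fix $u\in U$ and $i\in\{1,\dots,\ell\}$. Given $v_i=u$, the vertex $v_j$ has distribution $\Pi^{|i-j|}(u,\cdot)$. This is the Markov property when $j>i$, and it follows from stationarity and (1) when $j<i$. Each value of $|i-j|$ occurs at most twice, so

$$\mathbb P(v_j\in S\text{ for some }j\ne i\mid v_i=u)\le2\sum_{v\in S}\sum_{t=1}^{\ell-1}\Pi^t(u,v)\le\frac{2\cdot 2k}{8k}=\frac12. \tag{7}$$

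Thus, the event $\{v_i=u,\text{ and }v_j\notin S\text{ for all }j\ne i\}$ has probability at least $\pi_u/2$. These $\ell|U|$ events are disjoint, and on each of them the pool isolates a vertex of $U$ in $S$. □

*Selector property:* If $\mathbf X(T_{\mathsf F})$ is not a selector, there are sets $U\subset S$, of sizes $k$ and $2k$, such that no pool isolates a vertex of $U$ in $S$. There are at most $\binom nk^2\le(en/k)^{2k}$ such pairs of sets. By Lemma 1, the independence of the pools, and (3), the probability of failure is at most

$$\Big(\frac{en}k\Big)^{2k}\Big(1-\frac{k\ell\pi_{\mathsf{min}}}2\Big)^{T_{\mathsf F}}\le\Big(\frac{en}k\Big)^{2k}e^{-\Lambda}=\epsilon. \tag{8}$$

*Decoding:* A defective belongs to no negative pool, so $\mathcal K\subseteq\mathcal H$. Suppose that the matrix is a selector and $|\mathcal H|\ge2k$. Choose $S$ of size $2k$ with $\mathcal K\subseteq S\subseteq\mathcal H$. At least $k+1$ vertices are isolated in $S$, so one of them, say $u$, is not defective. The pool that isolates $u$ misses $\mathcal K$ and is therefore negative, which contradicts $u\in\mathcal H$. Hence $|\mathcal H|\le2k-1$, and the individual tests determine $\mathcal K$. □

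## Appendix B
## Proofs of Corollaries 1 and 2

We use $\lfloor x\rfloor\ge x/2$ for $x\ge1$. We also use $\pi_{\mathsf{max}}\le1/\nu$, which follows from $\pi_v=\sum_u\pi_u\Pi(u,v)$.

For Corollary 1, we have $L\ge\nu/(24k)\ge1$. Hence

$$\ell T_{\mathsf F}\ge48L\pi_{\mathsf{ratio}}\Lambda=\frac{2\Lambda}{k\pi_{\mathsf{min}}},$$

which is (3).

For Corollary 2, the hypothesis implies $k\le\nu/(24\varpi)$ and $\ell_0\ge\nu/(24k\pi_{\mathsf{ratio}}\varpi)\ge1$. Since $\gamma\le\pi_{\mathsf{ratio}}$, we have $\gamma\ell_0\le L$. Both choices in (5) therefore satisfy $1\le\ell\le L$ and

$$\ell T_{\mathsf F}\ge\frac{\gamma\ell_0T_0}2=\frac{2\gamma\varpi\Lambda}{k\pi_{\mathsf{max}}}\ge\frac{2\Lambda}{k\pi_{\mathsf{min}}},$$

where the last step uses $\gamma\varpi\ge\pi_{\mathsf{ratio}}$. □

## Appendix C
## Proof of Theorem 2

This appendix is not needed for the upper bounds. For $k=1$, (4) gives $\ell_0T_0=4\varpi\Lambda/\pi_{\mathsf{max}}$.

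*Part 1):* Choose $u$ with $\pi_u=\pi_{\mathsf{min}}$, and let $\mathcal K=\{x\}$ for some $x\ne u$. Since $\ell\pi_{\mathsf{min}}\le1/24$, each pool misses $u$ with probability at least $1-\ell\pi_{\mathsf{min}}\ge e^{-2\ell\pi_{\mathsf{min}}}$. If all pools miss $u$, then $\{x,u\}\subseteq\mathcal H$. Hence $e^{-2\ell T_{\mathsf F}\pi_{\mathsf{min}}}\le\epsilon$, that is,

$$\ell T_{\mathsf F}\ge\frac{\log(1/\epsilon)}{2\pi_{\mathsf{min}}}.$$

The claim follows because $1\le\log n\le\log\frac1\epsilon$ implies $\Lambda\le5\log\frac1\epsilon$.

*Part 2):* For an integer $R\ge8$, take the complete graph on $n=R^4$ vertices. Give weight $1$ to the edges at vertex $1$, and weight $w=1/R$ to all other edges. Vertex $1$ has degree $n-1$, and every other vertex has degree $\nu=(n+R-2)/R$. Therefore,

$$\nu w\ge R^2,\qquad\pi_{\mathsf{ratio}}\le R,\qquad\pi_{\mathsf{max}}=\frac R{n+2R-2}\ge\frac R{2n}.$$

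Any two rows of $\Pi$ have at least $n-3$ common positions in which both entries are at least $1/(n+R-2)$. Their total variation distance is thus at most

$$\frac{R+1}{n+R-2}\le\frac2{R^3}.$$

If all pairs of rows of a transition matrix are within total variation distance $\delta$, then each row of its $t$-th power is within distance $\delta^t$ of the stationary distribution [12, Sec. 4.4]. For $t\ge3$, this gives

$$|\Pi^t(u,v)-\pi_v|\le\frac8{R^9}\le\frac1{n^2}\le\beta.$$

So $\varpi\le3$, and $\nu w/(\varpi^2\pi_{\mathsf{ratio}})\ge R/9\to\infty$.

For fixed $\epsilon$, we have $\Lambda=O(\log R)$, and hence $T_0=O(R\log R)=o(n)$. The number of items that appear in any pool is at most

$$C^2\ell_0T_0=\frac{4C^2\varpi\Lambda}{\pi_{\mathsf{max}}}\le\frac{24C^2n\Lambda}R=o(n).\qquad\square$$
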